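\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\OPTc}{\mathsf{OPT}^{\mathsf{convex}}}
\newcommand{\PoE}{\mathsf{PoE}}

\title{A Short Proof of the Price of Explainability\\ in Information Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an information designer with an absolutely continuous prior on $[0,1]^m$ and a nonnegative payoff that depends only on the posterior mean. Chen, Lin, Tang, and Tucker-Foltz showed that partitions into at most $K$ convex cells secure a $1/(m+1)$ fraction of the value of any $K$-signal scheme, and that this fraction is best possible when $K\ge m+1$. For $m=1$ this is their bound of $1/2$ for interval partitions. We give a short, self-contained proof. The guarantee follows by induction on the number of signals from one lemma: if the moments of a scheme are moved along a line as far as feasibility allows, the signals separate into groups that occupy different convex cells. No optimal scheme or characterization of extreme points is needed. We prove tightness directly for an absolutely continuous prior with full support.
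\end{abstract}

\section{Introduction}

In information design \citep{KG11}, a designer chooses what a receiver will learn about an uncertain state. Even when only the receiver's posterior mean matters, the best policy may randomize, or may give one label to states that lie far apart. A policy is much easier to describe if it cuts the state space into a few convex cells and announces the cell containing the state. \citet{CLTT} call such policies \emph{explainable}, and their main theorem determines how much payoff this restriction can cost.

The following example shows the mechanism behind our proof of that theorem.

\begin{example}
{\rm
A certifier observes a quality $\theta$ that is uniform on $[0,1]$. She earns $1$ if the posterior mean is $0.4$ or $0.6$, and nothing otherwise. Reporting ``low'' with probability $0.8-0.6\,\theta$, and ``high'' with the remaining probability, produces exactly these two means. Each occurs with probability $1/2$.

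Now make ``low'' more frequent while holding its mean at $0.4$. A report of probability $p$ has mean at least $p/2$, with equality only if it is sent exactly on $[0,p]$. So the process stops at $p=0.8$, and there the policy is forced to be the partition $[0,0.8]\cup[0.8,1]$. The payoff from ``high'' is lost, but the payoff from ``low'' has only grown.
}
\end{example}

\subsection{Our Contributions}

\textbf{Overview of Results.}
We reprove Theorems 3.1 and 4.1 of \citet{CLTT} in full. For absolutely continuous priors on $[0,1]^m$, utilities with values in $[0,1]$, and $K\ge m+1$ signals, the price of explainability of convex partitions is exactly $1/(m+1)$ (Theorem~\ref{thm:main}). In particular, it is $1/2$ for interval partitions when $K\ge2$ (Theorem~\ref{thm:one}). The statements are theirs, and our contribution is the proof. We do not treat their results on uniform priors, rectangular policies, or computation.

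\medskip\noindent\textbf{Overview of Techniques.}
The original proof of the lower bound has three stages. A Krein--Milman argument on a non-convex set of measures produces an extremal optimal scheme. An adaptation of a structure theorem of \citet{KMSW} places its signals in convex cells, at most $m+1$ per cell. A Lagrangian analysis of an infinite-dimensional linear program then replaces the best signal of each cell by a halfspace.

We replace all three stages by one lemma, which is applied to an arbitrary scheme. Record the probability and first moment of each signal, and move these data along a line until they are about to become infeasible. A supporting hyperplane at the last feasible point divides the signals among convex cells (Lemma~\ref{lem:split}). It remains only to choose the line.
\begin{itemize}
\item With more than $m+1$ signals, the moment vectors are linearly dependent. Moving along a dependence preserves the posterior means and, in one of the two directions, loses no payoff. We then recurse inside the cells.
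\item With at most $m+1$ signals, we enlarge the most valuable one, as in the example.
\end{itemize}

For the upper bound, \citet{CLTT} analyze a prior with $m+2$ atoms, and remark without proof that a more complicated continuous version exists. We keep their simplex geometry but work with a density from the start. This makes their central atom unnecessary. We also define the rewarded points to be the posterior means of a given scheme, so no equations have to be solved.

\subsection{Additional Related Work}

\paragraph{Extreme points and pooling.}
In one dimension, \citet{KMS21} and \citet{ABSY23} show that extremal policies pool an interval into at most two means. \citet[Proposition~1]{KMSW} extend this to finitely supported policies in higher dimensions. Perturbing signal probabilities along an affine dependence, as in Carath\'eodory's theorem, is central to their argument. We borrow that idea, but do not use their theorem.

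\paragraph{Supporting hyperplanes and convex cells.}
The ingredients of Lemma~\ref{lem:split} are classical. Compactness and convexity of the set of attainable moments go back to \citet{DWW51}, and the description of its boundary is a Neyman--Pearson argument \citep{DW51}. For \emph{fixed signal probabilities}, \citet[Proposition~2.1]{W26} and \citet[Theorem~3.9]{BGMN26} identify the extreme vectors of posterior means with recursively refined power diagrams. Whitmeyer's proof is the closest to our lemma: it groups the signals that a supporting functional treats alike, and recurses within each group. We instead hold the means fixed and vary the probabilities, which lets us track an arbitrary utility.

\paragraph{The price of explainability.}
For the uniform prior on $[0,1]$, \citet{BCC26} show that the price is $1/2$ for $K=2$ and $2/3$ for $K\ge3$. They too fix the means and induct on their number, splitting an instance where an explicit prefix inequality is tight. Lemma~\ref{lem:split} plays the role of those inequalities for any absolutely continuous prior in any dimension. Keeping the best signal of a cell and enlarging it is the idea of \citet{CLTT}.

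\section{Preliminaries}

\paragraph{Schemes and their moments.}
An instance $\mathcal I=(F,u)$ consists of an absolutely continuous prior $F$ on $[0,1]^m$ and a utility $u:[0,1]^m\to[0,1]$. \citet{CLTT} also take $F$ to have full support and $u$ to be upper semicontinuous. Our lower bound needs neither assumption, and our tight instance satisfies both.

For the induction, we define schemes on any compact convex set $P\subseteq[0,1]^m$, without renormalizing $F$. A \emph{scheme with $n$ signals on $P$} is a list $\pi=(\pi_1,\dots,\pi_n)$ of measurable functions $P\to[0,1]$ that sum to $1$, all up to $F$-null sets. Here $\pi_i(\theta)$ is the probability of signal $i$ in state $\theta$. The \emph{moment vector} of signal $i$ is
\[
z_i=\int_P(1,\theta)\,\pi_i(\theta)\dd F(\theta)\in\R^{m+1}.
\]
A signal with probability $p>0$ and posterior mean $\mu$ has moment vector $p\cdot(1,\mu)$ and contributes $v(p\cdot(1,\mu)):=p\,u(\mu)$ to the payoff. With $v(0):=0$, the value of the scheme is
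\[
U(\pi)=\sum_{i=1}^n v(z_i).
\]
The lower bound uses only two properties of $v$: it is nonnegative, and $v(az)=a\,v(z)$ for $a\ge0$.

\paragraph{Explainable policies.}
A \emph{convex partition} of $P$ is a finite family of convex sets, called cells, that cover $P$ and have pairwise disjoint interiors. Cells may be empty. The boundary of a convex set is Lebesgue-null, so the indicators of the cells form a scheme. The value of the partition is the value of that scheme.

\begin{definition}[Price of explainability]
Let $\OPT_{\mathcal I}(K)$ be the supremum of the values of schemes on $[0,1]^m$ with at most $K$ signals. Let $\OPTc_{\mathcal I}(K)$ be the supremum over convex partitions of $[0,1]^m$ with at most $K$ cells. Then
\[
\PoE_m(K):=\inf_{\mathcal I:\ \OPT_{\mathcal I}(K)>0}\ \frac{\OPTc_{\mathcal I}(K)}{\OPT_{\mathcal I}(K)} .
\]
\end{definition}

\paragraph{Two standard facts.}
We use the following textbook results.
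\begin{itemize}
\item \emph{Weak compactness} \citep[Chapter~3]{B11}. A closed, bounded, convex subset of a Hilbert space is weakly compact.
\item \emph{Supporting hyperplanes} \citep[Section~11]{R70}. Let $C$ be a nonempty convex subset of a finite-dimensional Euclidean space, and let $x$ be a point that is not interior to $C$. Then some vector $\lambda\neq0$ in that space satisfies $\langle\lambda,y\rangle\le\langle\lambda,x\rangle$ for all $y\in C$.
\end{itemize}

\section{Price of Explainability in One Dimension}

\begin{theorem}[\citealp{CLTT}, Theorem 3.1]\label{thm:one}
Let $m=1$. In every instance and for every $K\ge2$, some partition into at most $K$ intervals has value at least half that of any given $K$-signal scheme. For every $\eps>0$, there is an instance, with $F$ of full support and $u$ upper semicontinuous, in which the best such partition earns at most $(1/2+\eps)\,\OPT_{\mathcal I}(K)$ for all $K\ge2$. Hence $\PoE_1(K)=1/2$ for $K\ge2$.
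\end{theorem}

Convex subsets of the line are intervals, so this is the case $m=1$ of Theorem~\ref{thm:main} below.

\section{Price of Explainability in Any Dimension}

\begin{theorem}[\citealp{CLTT}, Theorem 4.1]\label{thm:main}
Let $m\ge1$.
\begin{itemize}
\item \textbf{Lower bound:} In every instance, for every $K\ge1$ and every scheme $\pi$ with at most $K$ signals, some convex partition with at most $K$ cells has value at least $U(\pi)/(m+1)$.
\item \textbf{Upper bound:} For every $\eps>0$ there is an instance, with $F$ of full support and $u$ upper semicontinuous, in which a scheme with $m+1$ signals has value $1$ and every convex partition has value at most $1/(m+1)+\eps$.
\end{itemize}
Hence $\PoE_m(K)=1/(m+1)$ for every $K\ge m+1$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}: Lower Bound Part}

\paragraph{Moving a scheme until it splits.}
Call a scheme on $P$ \emph{split} if its signals can be divided into $r\ge2$ nonempty groups $I_1,\dots,I_r$, and $P$ has a convex partition into compact cells $P_1,\dots,P_r$, such that almost everywhere on $P_j$ only signals from $I_j$ are sent. The signals in $I_j$ then form a scheme on $P_j$, with the same moment vectors as before.

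\begin{lemma}\label{lem:split}
Let $z=(z_1,\dots,z_n)$ be the moment vectors of a scheme on $P$. Let $d=(d_1,\dots,d_n)\in(\R^{m+1})^n$ satisfy $d\neq0$ and $\sum_i d_i=0$. Then, for some $t\ge0$, a split scheme on $P$ has moment vectors $z+td$.
\end{lemma}

\begin{proof}
Let $Z\subseteq(\R^{m+1})^n$ be the set of moment lists of all $n$-signal schemes on $P$. These schemes form a closed, bounded, convex subset of $L^2(F|_P)^n$, and their moments are continuous linear functionals. So $Z$ is compact and convex. The sum of the moment vectors is the same for every scheme, so $Z\subseteq z+L$, where $L=\{y:\sum_i y_i=0\}$.

Take the largest $t\ge0$ with $z+td\in Z$, and a scheme $\pi'$ with these moments. Since $d\in L$, the point $z+td$ is not interior to $Z$ within $z+L$. It therefore maximizes $\langle\lambda,\cdot\rangle$ over $Z$ for some nonzero $\lambda\in L$. Put $\ell_i(\theta)=\langle\lambda_i,(1,\theta)\rangle$. These affine functions sum to zero and are not all zero, so they are not all equal. By the choice of $\lambda$, the scheme $\pi'$ maximizes
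\[
\int_P\sum_{i=1}^n\ell_i(\theta)\,\pi_i(\theta)\dd F(\theta)
\]
over all schemes $\pi$. The integrand can be maximized state by state. Hence, at almost every $\theta$, the scheme $\pi'$ sends only signals $i$ with $\ell_i(\theta)=\max_k\ell_k(\theta)$.

Group together the signals whose functions $\ell_i$ are identical. This gives at least two groups. Assign to each group the cell $\{\theta\in P:\ell_i(\theta)=\max_k\ell_k(\theta)\}$, where $i$ is any member of the group. These cells are compact and convex, and they cover $P$. The intersection of two of them lies in a hyperplane, so it is $F$-null and has empty interior. Thus $\pi'$ is split.
\end{proof}

\paragraph{Choosing the direction.}
The lower bound is the case $P=[0,1]^m$ of the next lemma.

\begin{lemma}\label{lem:induction}
For every compact convex $P\subseteq[0,1]^m$ and every scheme $\pi$ with $n$ signals on $P$, some convex partition of $P$ with at most $n$ cells has value at least $U(\pi)/(m+1)$.
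\end{lemma}

\begin{proof}
We use induction on $n$. For $n=1$, take the single cell $P$. For $n\ge2$, a signal of probability zero can be deleted, so assume that every signal has positive probability.

\medskip\noindent\textbf{Case 1: $2\le n\le m+1$.}
Number the signals so that $v(z_1)\ge U(\pi)/(m+1)$, and merge signals $2,\dots,n$ into one. Apply Lemma~\ref{lem:split} to this two-signal scheme with $d=(z_1,-z_1)$. A split scheme with two signals is a convex partition with two cells. Its first cell has moment vector $(1+t)z_1$, so its value is at least $(1+t)\,v(z_1)\ge U(\pi)/(m+1)$.

\medskip\noindent\textbf{Case 2: $n>m+1$.}
The vectors $z_i\in\R^{m+1}$ are linearly dependent, say $\sum_i a_iz_i=0$ with $a\neq0$. Replacing $a$ by $-a$ if necessary, assume $\sum_i a_i\,v(z_i)\ge0$. Lemma~\ref{lem:split} with $d_i=a_iz_i$ gives a split scheme $\pi'$ with moment vectors $(1+ta_i)z_i$. Each factor $1+ta_i$ is nonnegative, because the first coordinate of a moment vector is a probability. Hence
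\[
U(\pi')=U(\pi)+t\sum_i a_i\,v(z_i)\ \ge\ U(\pi).
\]
Each group $I_j$ of $\pi'$ has fewer than $n$ signals. By induction, its cell $P_j$ has a convex partition with at most $|I_j|$ cells that earns at least a $1/(m+1)$ fraction of the group's value. Together these form a convex partition of $P$ with at most $\sum_j|I_j|=n$ cells and value at least $U(\pi')/(m+1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Upper Bound Part}

We concentrate the prior near the vertices of a simplex and reward one point slightly inside each vertex. A heavy cell can have such a point as its mean only by reaching every corner, and at most one cell can do that.

\paragraph{The instance.}
Let $n=m+1$ and $0<\delta\le1/(2n^3)$. Put $b_j(\theta)=\theta_j$ for $1\le j\le m$ and $b_0(\theta)=1-\sum_{j=1}^m\theta_j$. These are the barycentric coordinates of the simplex $\Delta=\{\theta:b_0(\theta),\dots,b_m(\theta)\ge0\}\subseteq[0,1]^m$. Its \emph{corners} are the sets $V_j=\{\theta\in\Delta:b_j(\theta)\ge1-\delta^2\}$.

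Draw $J$ uniformly from $\{0,\dots,m\}$. Given $J$, draw a state and a signal independently, as follows.
\begin{itemize}
\item The state $\theta$ is uniform on $V_J$ with probability $1-\delta^2$, and otherwise uniform on $[0,1]^m$.
\item The signal $s$ equals $J$ with probability $1-\delta$, and otherwise is uniform on $\{0,\dots,m\}$.
\end{itemize}
Let $F$ be the law of $\theta$, which is absolutely continuous with full support. Let $\mu_i=\E[\theta\mid s=i]$, and let $u$ be the indicator of $\{\mu_0,\dots,\mu_m\}$, which is upper semicontinuous. The scheme $\pi_i(\theta)=\Pr[s=i\mid\theta]$ has $m+1$ signals and value $1$.

The quantity $|b_j(\theta)-\one\{J=j\}|$ is at most $\delta^2$ when $\theta\in V_J$, and is always at most $m$. Its expectation is therefore at most $n\delta^2$. So, for every event $A$,
\begin{equation}\label{eq:approx}
\bigl|\,\E[b_j(\theta)\one_A]-\Pr[A\text{ and }J=j]\,\bigr|\le n\delta^2 .
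\end{equation}
Take $A=\{s=i\}$. This event has probability $1/n$, and $\Pr[J=j\mid s=i]=(1-\delta)\one\{i=j\}+\delta/n$. Since $n^2\delta^2\le\delta/(2n)$, we get
\begin{equation}\label{eq:means}
b_j(\mu_i)\ \ge\ (1-\delta)\one\{i=j\}+\frac{\delta}{2n}\qquad\text{for all }i,j.
\end{equation}

\paragraph{Bounding a convex partition.}
Fix a convex partition of $[0,1]^m$. Call a cell $C$ \emph{rewarded} if $F(C)>0$ and its mean is some $\mu_i$. In that case $\int_C b_j\dd F=b_j(\mu_i)F(C)$ for every $j$. The value of the partition is the total mass of its rewarded cells, which we bound in three steps.

\medskip\noindent\emph{Step 1: A rewarded cell has mass at most $1/n+2\delta$.}
If $C$ has mean $\mu_i$, then \eqref{eq:means} and \eqref{eq:approx} give
\[
(1-\delta)F(C)\le\int_C b_i\dd F\le\Pr[J=i]+n\delta^2\le\frac1n+\delta .
\]
The claim follows because $\delta F(C)\le\delta$.

\medskip\noindent\emph{Step 2: The rewarded cells that miss $V_j$ have total mass at most $4n^2\delta$.}
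Let $W$ be their union. Since $W$ misses $V_j$, we have $\Pr[\theta\in W\text{ and }J=j]\le\delta^2$. By \eqref{eq:means} and \eqref{eq:approx},
\[
\frac{\delta}{2n}F(W)\le\int_W b_j\dd F\le\delta^2+n\delta^2\le2n\delta^2 .
\]

\medskip\noindent\emph{Step 3: At most one cell meets every corner.}
It suffices to show that such a cell $C$ contains the center $c$ of $\Delta$ in its interior. Otherwise, some nonconstant affine function $h$ has $h(c)=0$ and $h\ge0$ on $C$. Write $h=\sum_j h_jb_j$. Then $\sum_j h_j=0$, so we may scale $h$ to make its smallest coefficient $h_k=-1$. Every coefficient is then at most $m$. On $V_k$ this gives $h\le-(1-\delta^2)+m\delta^2<0$, so $C$ misses $V_k$, a contradiction.

\medskip
By Step 3, all rewarded cells but at most one miss one of the $n$ corners. By Steps 1 and 2, the partition has value at most
\[
\frac1n+2\delta+n\cdot4n^2\delta\ \le\ \frac1{m+1}+5n^3\delta .
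\]
Choosing $\delta\le\eps/(5n^3)$ proves the upper bound. Since $u\le1$, this instance has $\OPT_{\mathcal I}(K)=1$ for every $K\ge m+1$. Together with the lower bound, this gives $\PoE_m(K)=1/(m+1)$. \qed

\section{Conclusions}

The constant $m+1$ in the price of explainability is the dimension of a moment vector. Any larger collection of signals has a linear dependence, and following it splits the scheme at no cost. Payoff is lost only when a group has at most $m+1$ signals and all but the best are given up. The simplex instance shows that, in the worst case over absolutely continuous priors, this loss cannot be avoided.

\end{document}
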